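# Timing the Collapse: Skip-Gram Attraction and the Fastest Mixing Random Walk

Claude

*Autonomous unpublished manuscript*

## Abstract

Skip-gram graph embeddings trained without repulsion are expected to collapse onto a single direction. Yet attraction alone often performs well, and re-centering a nearly collapsed embedding restores contrast between nodes. We ask how fast the collapse happens and what re-centering uncovers once it has. For gradient flow, the answer is set by the random walks on the graph whose stationary distribution has maximum entropy. Every connected graph falls into one of three regimes: in the worst case, cosine similarities approach one at rate $(\log t)^{-\gamma}$, at rate $1/\log\log t$, or not at all. These rates are sharp for all graphs of diameter at least four. In high dimension, $\gamma$ is exactly the spectral gap of the fastest mixing of these walks, and we give the exact exponent in every dimension $d\ge2$. Along the slowest trajectories of the first regime, which form an open set, the re-centered embedding grows without bound and its shape converges to a spectral embedding of the fastest mixing walk.

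## 1 Introduction

Graph embedding losses balance attraction between similar nodes against repulsion between dissimilar ones. Repulsion is the expensive part. Liu, Seshadri, Eliassi-Rad and Ugander [1] propose to train by attraction alone and to re-center the dimensions occasionally. Their analysis rests on a collapse statement: from a small initialization, attraction eventually makes the *constriction* $\min_{i,j}X_i^TX_j$ positive and increasing. The accompanying argument asserts that all cosine similarities tend to one. To explain why attraction alone works in their experiments, they suggest that sparsity delays this collapse.

That account has no time scale, and it does not say what a long stretch of attraction leaves for the re-centering step to recover. Linearizing at the origin suggests that the second eigenvector of the adjacency matrix answers both questions. We show that it does not. The logistic loss shifts weight onto the edges that are fitted worst, and in the long run this reweighting solves an optimization problem over Markov chains.

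Our contributions are the following.

1. In Section 3, we classify connected graphs into three collapse regimes, with matching upper and lower bounds. In the third regime, cosine similarities fail to reach one from every rank-$n$ initialization, however small.
2. In Section 4, we find the growth rate and limiting shape of the re-centered embedding in the first regime.
3. In Section 5, we work out examples. They show that sparsity alone does not determine the speed of collapse.

## 2 Related Works

### 2.1 Dynamics of Graph Embeddings

The closest work is [1], which gives no rate. Harker and Bhaskara [2] analyze DeepWalk on block models while the embeddings are small enough for the update to be nearly linear. For points constrained to a sphere of dimension at least two, suitable attractive interactions synchronize every connected graph [3]. Skip-gram norms are free, and we find that alignment then depends on the graph.

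### 2.2 Implicit Bias of the Logistic Loss

For linear predictors, the part of the iterate orthogonal to the max-margin direction is $O(\log\log t)$, and it is generically bounded [4]. For homogeneous models, Lyu and Li [5] and Ji and Telgarsky [6] prove margin monotonicity and convergence in direction to a KKT point. These results do not give the rate of directional convergence or the shape of the remainder, which are our subject. We use the smoothed margin of [5], along with the relative-entropy potential familiar from multiplicative weights.

### 2.3 Fastest Mixing and Asymptotic Profiles

Boyd, Diaconis and Xiao [7] introduced the fastest mixing Markov chain. Roch [8] expressed its dual as a graph embedding problem, and Olesker-Taylor and Zanetti [9] related it to vertex conductance. There the chain is designed. Here a version without self-loops emerges from training.

Our proofs track a quotient of an energy by a power of a distance. This idea comes from work on the gradient conjecture [10] and on profiles of homogeneous gradient flows [11]. The main task is to show that it survives the singular limit in which logistic weights turn into hard constraints.

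## 3 From Attraction to Fastest Mixing

Let $G$ be the graph of positive pairs. It is simple and connected, with $n\ge 2$ nodes and edge set $E$. The embedding $X\in\mathbb R^{n\times d}$, $d\ge2$, has rows $X_i$. Matrix norms and inner products are Frobenius, and $\sum_{i,j}$ runs over ordered pairs. All longer proofs are in Appendix A.

With $\ell(x)=\log(1+e^{-x})$, the attraction loss is $P(X)=\sum_{\{i,j\}\in E}\ell(X_i^TX_j)$. As in [1], we let the learning rate vanish, which gives the flow
$$\dot X=BX,\qquad B_{ij}=\sigma(-X_i^TX_j)\,\mathbf 1[\{i,j\}\in E],\tag{1}$$
where $\sigma$ is the sigmoid.

**Definition 3.1 (Spread).** The spread of $X$ is $D=1-\min_{i,j}\cos\angle(X_i,X_j)$. A trajectory is *one-sided* if $X(t)v>0$ entrywise for some time $t$ and vector $v$.

Since $B\ge0$, the inequality $Xv>0$ persists. Every trajectory whose constriction is ever positive is one-sided, so no other trajectory can collapse. Every rank-$n$ initialization gives a one-sided trajectory. So does $X(0)=sX_0$ for almost every $X_0$ and all small $s$, which is the setting of [1]. Indeed, $X(t)/s\to e^{tA/2}X_0$ as $s\to0$, and the Perron vector of the adjacency matrix $A$ dominates for large $t$.

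### 3.1 Maximum-Entropy Walks

Let $F$ be a symmetric nonnegative matrix supported on $E$ with $\sum_{i,j}F_{ij}=1$. It defines a random walk whose stationary distribution is its vector of row sums. Let $\pi$ be the unique such distribution of maximum entropy $H(\pi)$. It is positive because entropy has infinite slope at zero. Put
$$r_i=\sqrt{\pi_i},\qquad \kappa=e^{H(\pi)},\qquad \mathcal W=\{W=W^T\ge0\text{ supported on }E:\ Wr=r\}.$$
Through $F_{ij}=W_{ij}r_ir_j$, the polytope $\mathcal W$ consists of the symmetrized transition matrices of the walks with stationary distribution $\pi$.

Moving weight toward a single edge cannot increase the entropy, and differentiating gives $r_ir_j\ge1/\kappa$ on every edge. Call an edge **tight** if equality holds, and **usable** if some $W\in\mathcal W$ is positive on it. For $W\in\mathcal W$ we have $\sum_{i,j}F_{ij}\log(r_ir_j)=-H(\pi)$. Hence usable edges are tight, and $\sum_{i,j}W_{ij}=\kappa$.

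**Definition 3.2 (Optimal gap).** Let $\gamma=\max_{W\in\mathcal W}(1-\lambda_2(W))$. Its $k$-dimensional version is
$$\gamma_k=\min\{\mathcal E(Y):Y\in\mathbb R^{n\times k},\ Y^Tr=0,\ \|Y\|=1\},\qquad \mathcal E(Y)=\max_{W\in\mathcal W}\langle Y,(I-W)Y\rangle .$$

We have $\gamma>0$ exactly when the usable edges connect all nodes. By the minimax theorem, $\gamma_k\ge\gamma$, with equality for $k\ge n-1$. For $f_i=Y_i/r_i$,
$$\langle Y,(I-W)Y\rangle=\tfrac12\sum_{i,j}F_{ij}\|f_i-f_j\|^2,\qquad \|Y\|^2-\|Y^Tr\|^2=\tfrac12\sum_{i,j}\pi_i\pi_j\|f_i-f_j\|^2.\tag{2}$$
As in [9], the Johnson–Lindenstrauss lemma therefore gives $\gamma_k\le(1+\varepsilon)\gamma$ already for some $k=O(\varepsilon^{-2}\log n)$.

If $G$ has diameter at least four, then $\gamma_k<1$ for all $k$. To see this, take two nodes at distance four. Let $y\perp r$ equal $r$ on one closed neighborhood, a negative multiple of $r$ on the other, and zero elsewhere. Then $y^TWy>0$ for all $W\in\mathcal W$.

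### 3.2 Three Regimes of Collapse

**Proposition 3.3.** *In each case below, $\mathcal O$ denotes a suitable nonempty open set of initializations with positive constriction.*

*(a) Suppose the usable edges connect all nodes and $\gamma_{d-1}<1$. Every one-sided trajectory has*
$$D(t)=O\big((\log t)^{-\gamma_{d-1}}\big).$$
*Every trajectory from $\mathcal O$ has $D(t)\sim c\,(\log t)^{-\gamma_{d-1}}$ for some $c>0$.*

*(b) Suppose the tight edges connect all nodes but the usable edges do not. Every one-sided trajectory has $D(t)=O(1/\log\log t)$. Every trajectory from $\mathcal O$ has $D(t)=\Theta(1/\log\log t)$.*

*(c) Suppose the tight edges do not connect all nodes. Then $\liminf D(t)>0$ from every initialization in $\mathcal O$, and from every initialization of rank $n$.*

The worst-case time to reach spread $\varepsilon$ is therefore $\exp\Theta(\varepsilon^{-1/\gamma_{d-1}})$, $\exp\exp\Theta(1/\varepsilon)$, or infinite. Case (c) is consistent with the constriction statement of [1]. It shows that the stronger assertion about cosines fails at every fixed initialization scale.

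The proof runs as follows. Measure time by $\tau=\log\|X\|^2\sim\log\log t$. The squared norms of the rows become proportional to $\pi$, and non-tight edges lose their weight so quickly that they stop aligning their endpoints. To keep the norms in proportion, the normalized weights must stay near $\mathcal W$. Within $\mathcal W$, the loss favors the edges with the widest angles. The angles thus descend the energy $\mathcal E$, whose slowest mode decays like $e^{-\gamma_{d-1}\tau}$. If that mode has zero energy, a quartic term takes over and the decay is $1/\tau$.

## 4 Re-Centering after Collapse

Let $Z=(I-rr^T)X$. This is one gradient step of size $1/2$ on the weighted dimension regularizer $\|X^Tr\|^2$ of [1]. When $\pi$ is uniform, it subtracts the column means.

**Proposition 4.1.** *Let $\gamma>0$. Every one-sided trajectory satisfies one of the following.*

*(i) $\|Z(t)\|\le(\log t)^{o(1)}$ and $D(t)\le(\log t)^{-1+o(1)}$.*

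*(ii) For some $\mu\in[\gamma_{d-1},1)$ and $c>0$,*
$$\frac{Z(t)}{(\log t)^{(1-\mu)/2}}\to Z_\infty\neq0,\qquad D(t)\sim c\,(\log t)^{-\mu}.$$
*Moreover, $\mathcal E(Z_\infty)=\mu\|Z_\infty\|^2$, and $WZ_\infty=(1-\mu)Z_\infty$ for some $W\in\mathcal W$.*

*If $\gamma_{d-1}<1$, the initializations that give (ii) with $\mu=\gamma_{d-1}$ form a nonempty open set.*

In case (ii), only the angles collapse, and the re-centered embedding diverges. Suppose $\mu=\gamma$, and let $W^*$ be any maximizer of the gap. Then
$$\gamma\|Z_\infty\|^2\le\langle Z_\infty,(I-W^*)Z_\infty\rangle\le\mathcal E(Z_\infty)=\gamma\|Z_\infty\|^2.$$
So every column of $Z_\infty$ lies in the second eigenspace of $W^*$. Up to scale, $Z_\infty Z_\infty^T$ solves the dual of the fastest mixing semidefinite program.

On symmetric graphs, ordinary random initialization produces this outcome.

**Proposition 4.2.** *Let $G$ be a Cayley graph of an abelian group with $\gamma<1$, and fix any $s>0$. If $X(0)$ has independent $\mathcal N(0,s^2/d)$ entries, then (ii) holds with $\mu=\gamma$ with probability tending to one as $d\to\infty$.*

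## 5 Examples

If $G$ has a fractional perfect matching, then $\pi$ is uniform and all edges are tight. In the other direction, the tight edges can connect all nodes only if $\pi$ takes at most two values. The exact gaps below follow by averaging $W$ over automorphisms and optimizing the remaining weight, if any.

| Graph | Regime | Optimal gap |
|---|---|---|
| Cycle, $n\ge5$ | (a) | $1-\cos(2\pi/n)$ |
| Large cubic Ramanujan graph | (a) | at least $1-2\sqrt2/3$ |
| Two $m$-cliques joined by a perfect matching, $m\ge3$ | (a) | $2m/(3m-2)$ |
| Two $m$-cliques joined by one edge, $m\ge3$ | (a) | in $(0,2/m]$ |
| Path, odd $n\ge5$ | (a) | positive |
| Path, even $n\ge4$ | (b) | $0$ |
| Two adjacent hubs with two leaves each | (c) | $0$ |

**Sparsity does not set the speed.** Cubic expanders have an exponent bounded away from zero, while the dense barbell has a vanishing one. On the $100$-cycle, halving the spread along a slowest trajectory asymptotically requires raising $t$ to the power $2^{1/\gamma}>2^{500}$. One form of the sparsity heuristic is correct: adding edges to a graph with a perfect matching enlarges $\mathcal W$, so it cannot decrease $\gamma$.

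**Neither does the adjacency spectrum.** For matched cliques, the simple random walk has gap $2/m$, but $\gamma>2/3$. The optimal walk crosses the matching with probability $m/(3m-2)$ at each step.

**One node can change the regime.** On a path with $2k+1$ nodes, the edge weights $k,1,k-1,2,\dots,1,k$ give a distribution that is uniform on each side of the bipartition. This maximizes entropy, so all edges are usable. On an even path, only the perfect matching is usable. In the last row, the leaves can carry at most half the mass. Thus $\pi$ is $1/8$ on leaves and $1/4$ on hubs, and the edge between the hubs is not tight.

## 6 Discussion

**Relevance to implicit bias.** The loss $P$ is a logistic loss on a quadratic model. In contrast with linear predictors, its remainder grows like a power of $\log t$ on open sets of initializations, and a second optimization problem determines that power.

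**Limitations.** The results are asymptotic statements about gradient flow on a fixed graph, and their constants depend on the graph. They describe one re-centering, not periodic re-centering. Beyond Proposition 4.2, we do not prove that typical initializations attain the worst-case rates in (a) and (b). When $\gamma_{d-1}\ge1$, which requires diameter at most three, we prove only the upper bound in Proposition 4.1(i).

## 7 Conclusion

The maximum-entropy walks of a graph decide whether attraction aligns its embeddings and how quickly. When they can mix, the fastest of them gives the sharp exponent. Along the slowest trajectories, re-centering recovers that walk's spectral embedding.

## A Proofs

### A.1 Lemmas Common to All Regimes

Constants in pointwise estimates depend only on $G$ and $d$ unless indicated. Let
$$N=\|X\|^2,\qquad U=X/\sqrt N,\qquad \alpha=\ell^{-1}(P(X)).$$
The smoothed margin $\alpha$ is nondecreasing and is at most $q=\min_{\{i,j\}\in E}X_i^TX_j$. Once $\alpha\ge1$, the time $\tau=\log N$ is increasing, and primes denote $\tau$-derivatives. Define
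$$M=\frac{NB}{\langle X,BX\rangle},\quad L=I-M,\quad g=\|LU\|,\quad \delta=\log\frac N{\kappa\alpha},\quad \Delta_{ij}=\frac{X_i^TX_j-\alpha}N.$$
Then $U'=-LU/2$ and $\langle U,LU\rangle=0$. On edges, $\Delta_{ij}\ge0$ and $U_i^TU_j=e^{-\delta}/\kappa+\Delta_{ij}$.

For $x\ge0$, both $\ell(x)$ and $\sigma(-x)$ lie in $[e^{-x}/2,e^{-x}]$. Hence $q=\alpha+O(1)$ and $\langle X,BX\rangle=\Theta(\alpha e^{-\alpha})$. Together with $\langle U,MU\rangle=1$, this gives in turn
$$M_{ij}=O(e^{\delta-N\Delta_{ij}}),\qquad \sum_{i,j}M_{ij}\Delta_{ij}=O(e^\delta/N),\qquad \frac1\kappa\sum_{i,j}M_{ij}=e^\delta+O(e^{2\delta}/N).\tag{3}$$

Let $T=(I-rr^T)U$ and $\theta=\|T\|$. Write $U=\sqrt{1-\theta^2}\,ru^T+T$ with $\|u\|=1$. For every $W\in\mathcal W$,
$$0\le\langle T,(I-W)T\rangle=\langle U,(I-W)U\rangle=1-e^{-\delta}-\sum_{i,j}W_{ij}\Delta_{ij}\le\delta.\tag{4}$$
In particular, $\gamma\theta^2\le\delta$. Taking a $W$ that is positive on all usable edges shows that $\Delta_{ij}=O(\delta)$ on those edges.

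We also use linear programming duality. For any symmetric edge costs $c_{ij}$, there is $p\in\mathbb R^n$ with
$$p_i+p_j\ge c_{ij}\ \text{ on }E,\qquad 2\sum_i\pi_ip_i=\max_{W\in\mathcal W}\sum_{i,j}W_{ij}r_ir_jc_{ij}.\tag{5}$$

**Lemma A.1.** *Whenever $\alpha\ge1$, we have $\delta'\le-g^2$. On a one-sided trajectory, $\alpha\to\infty$, $\delta\to0$ and $N\sim\kappa\log t$. If $\|v\|=1$ and $U(\tau)v>0$, then*
$$\int_\tau^\infty\delta\le J_v(\tau)+O(e^{2\delta(\tau)-\tau}),\qquad J_v=\sum_i\pi_i\log\frac{\pi_i}{(U_i^Tv)^2}.\tag{6}$$

*Proof.* The first claim is the computation of [5]. Since $\sigma(-x)=1-e^{-\ell(x)}$ and $1-e^{-x}$ is subadditive, $2\alpha\sigma(-\alpha)\le\langle X,BX\rangle$. Also $\dot\alpha=\|BX\|^2/\sigma(-\alpha)$ and $\dot N=2\langle X,BX\rangle$. Thus $(\log\alpha)'\ge\|MU\|^2=1+g^2$.

If $z=Xv>0$, the AM–GM inequality gives
$$\frac d{dt}\sum_i\pi_i\log z_i=\sum_{i,j}B_{ij}\pi_i\frac{z_j}{z_i}\ge\sum_{i,j}B_{ij}r_ir_j\ge\frac1\kappa\sum_{i,j}B_{ij}.$$
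If $P$ did not tend to zero, the right side would be bounded away from zero and $N$ would grow exponentially. But $\dot N$ is bounded above, because $x\sigma(-x)$ is. So $\alpha\to\infty$.

In the time $\tau$, the same inequality and (3) give
$$J_v'\le1-\tfrac1\kappa\textstyle\sum_{i,j}M_{ij}\le-\delta+O(e^{2\delta-\tau}).$$
Gibbs' inequality gives $J_v\ge0$, so integration proves (6). As $\delta$ is nonincreasing, $\delta\to0$. Finally, $\dot N=\Theta(\alpha e^{-\alpha})=e^{-(1+o(1))N/\kappa}$, so $N\sim\kappa\log t$. ∎

From now on we work where $\alpha\ge1$ and $\delta\le1$. Both conditions persist, and $M$ and $g$ are then bounded.

**Lemma A.2.**

*(i) $\sum_i(\|U_i\|-r_i)^2\le\sum_i\pi_i\log(\pi_i/\|U_i\|^2)\le\delta$.*

*(ii) $D=O(\theta^2)$ and $\theta^2=O(D+\delta)$. If the tight edges connect all nodes, then $D=O(\sqrt\delta)$.*

*(iii) Some $W\in\mathcal W$ has $\|M-W\|=O(g+\theta)$.*

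*Proof.* (i) The first inequality compares Hellinger distance with relative entropy. For the second, average $\log(\|U_i\|\|U_j\|)\ge-\delta-H(\pi)$ against an $F$ with row sums $\pi$.

(ii) The first bound follows from $U=ru^T+O(\theta)$. The second follows from (i) and $\theta\le\|U-rv^T\|$, with $v=U_1/\|U_1\|$. By (i), the cosine across a tight edge is $1-O(\sqrt\delta)$. Summing angles along paths gives the third.

(iii) We have $r-Mr=LUu+O(\theta)=O(g+\theta)$, and $M$ meets the other constraints defining $\mathcal W$. Hoffman's bound [12] states that the distance to a fixed nonempty polyhedron is at most a constant times the violation of its constraints. ∎

### A.2 Proof for Proposition 3.3(c)

Let $S$ be a component of the tight edges. Since $B\ge0$, later rows of $X$ are nonnegative combinations of earlier rows. So a convex cone that contains all rows continues to contain them, and $D$ is nonincreasing once $D\le1$.

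Suppose that $D$ and $\delta$ are below a small constant at time $\tau_0$. They remain so. Edges leaving $S$ are not tight, so Lemma A.2(i) gives $\Delta_{ij}\ge c>0$ on them. By (3), they have $M_{ij}=O(e^{-cN})$.

Fix a unit vector $v_0$ with cosine at least $1/2$ to every row at time $\tau_0$. Then each $U_i^Tv_0$ stays bounded away from zero. For any $v$, the ratios $\xi_i=X_i^Tv/X_i^Tv_0$ solve the linear system
$$\xi_i'=\sum_ja_{ij}(\xi_j-\xi_i),\qquad a_{ij}=\frac{M_{ij}\,U_j^Tv_0}{2\,U_i^Tv_0}.\tag{7}$$
The coefficients are nonnegative and bounded, and they are $O(e^{-ce^\tau})$ between $S$ and its complement. If $D\to0$, then $\xi_i-\xi_j\to0$ for all $i,j$.

*The open set.* Start from $X_i=\Lambda r_i\omega_i$, where $\omega_i=e_1\cos s+e_2\sin s$ on $S$ and $\omega_i=e_1$ elsewhere. For small fixed $s>0$, we have $\delta=O(\Lambda^{-2})$. Take $v_0=e_1$ and $v=e_2$. By the maximum principle for (7), $\xi$ stays bounded and $\min_S\xi-\max_{S^c}\xi$ decreases at rate at most $O(e^{-ce^\tau})$. This difference starts at $\tan s$. For large $\Lambda$, it stays above $\frac12\tan s$, and the same holds for nearby initializations.

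*Rank $n$.* The trajectory is one-sided. Suppose $\liminf D=0$, so that $D\to0$ and (7) applies. The flow (1) preserves rank, so every solution of (7) arises from some $v$. Let $\xi^{(m)}$ be the solution equal to $\mathbf 1_S$ at time $m$. Grönwall's inequality, run backward, gives
$$\|\xi^{(m)}(\tau)-\mathbf 1_S\|\le C\int_\tau^\infty e^{C(x-\tau)-ce^x}\,dx\qquad(\tau_0\le\tau\le m).$$
A subsequential limit as $m\to\infty$ is a solution that tends to $\mathbf 1_S$. This contradicts $\xi_i-\xi_j\to0$. ∎

### A.3 Proof for Proposition 3.3(b)

*Upper bound.* At a late time, use (6) with $v=U_1/\|U_1\|$. Lemma A.2 gives $J_v\le\delta+O(D)=O(\sqrt\delta)$. So $\mathcal I(\tau)=e^{-\tau}+\int_\tau^\infty\delta$ satisfies
$$\mathcal I^2\le C(\delta+e^{-\tau})=-C\mathcal I',$$
and $\mathcal I=O(1/\tau)$. Monotonicity gives $\delta(2\tau)\le\mathcal I(\tau)/\tau=O(\tau^{-2})$. Hence $D=O(1/\tau)$, where $\tau\sim\log\log t$.

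*A comparison embedding.* Take $p$ from (5), with cost $0$ on usable edges and $1$ on the others. Then $\sum_i\pi_ip_i=0$. Let $\omega_i$ be unit vectors that are constant on each component of the usable edges, with $\|\omega_i-\omega_j\|\le s\le1$. Put $Y_i=r_ie^{s^2p_i}\omega_i$. Since $e^{s^2}(1-s^2/2)\ge1$,
$$Y_i^TY_j\ge1/\kappa\ \text{ on }E,\qquad\|Y\|^2=1+O(s^4).\tag{8}$$

*A barrier.* Fix a large constant $K$. Suppose $\delta=K\theta^4$, $N\theta^4\ge1$, and $\theta$ is small in terms of $K$. Choose one row of $U$ in each usable component, let $\omega_i$ be its direction, and take $s=\sqrt{2D}=O(\theta)$. By (2) and (4), the vectors $U_i/r_i$ vary by $O(\sqrt\delta)$ within a component. With Lemma A.2(i), this gives $\|Y-U\|=O(\sqrt\delta)$.

By (3) and (8),
$$\langle Y,LY\rangle\le-\delta+O(\theta^4+1/N)\le-\delta/2.$$
On the other hand, $I-W\succeq0$ and Lemma A.2(iii) give
$$\langle Y,LY\rangle=2\langle Y-U,LU\rangle+\langle Y-U,L(Y-U)\rangle\ge-O\big(g\sqrt\delta+(g+\theta)\delta\big).$$
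Thus $g\ge c\sqrt\delta$. Since $|\theta'|\le g/2$,
$$\big(\log(\delta/\theta^4)\big)'\le-\frac{g^2}\delta+\frac{2g}\theta=-\frac g\delta\big(g-2\theta\sqrt{K\delta}\big)<0.\tag{9}$$

*Lower bound.* Start from $X=\Lambda Y$, where $\omega$ takes two values at distance $s$. Then $\delta=O(s^4+\Lambda^{-2})$ and $s^2=2D=O(\theta^2)$. Choose $K$ large, then $s$ small, then $\Lambda$ large. The inequalities $\delta<K\theta^4$ and $N\theta^4>1$ then hold on a neighborhood of this initialization.

Consider the maximal interval from the starting time $\tau_0$ on which both hold. Lemma A.2 gives $\theta^2=O(\sqrt\delta)$, so $\theta$ stays small. The quantity $\Phi=\theta^{-2}$ satisfies $\Phi'\le K^{3/4}g\delta^{-3/4}$, and
$$\int_{\tau_0}^\tau g^2\delta^{-3/2}\le2\delta(\tau)^{-1/2}=O(\Phi(\tau)).$$
By Cauchy–Schwarz, $\Phi\le\Phi(\tau_0)+C\sqrt{(\tau-\tau_0)\Phi}$. Hence $\Phi\le2\Phi(\tau_0)+C^2(\tau-\tau_0)$.

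For large $\Lambda$, this keeps $N\theta^4=e^\tau/\Phi^2$ above $2$, and (9) prevents $\delta$ from reaching $K\theta^4$. So the interval is infinite. Finally, $\theta^2=O(D+K\theta^4)$ gives $D\ge c\theta^2\ge c'/\tau$ for large $\tau$. ∎

### A.4 Lemmas for Proposition 4.1

Let $\gamma>0$. Then $\theta\to0$ on one-sided trajectories, by (4). Where $\theta>0$, define
$$V=\frac T\theta,\qquad \rho=\frac\delta{\theta^2},\qquad \nu=\frac{\langle V,LU\rangle}\theta=-(\log\theta^2)',\qquad \Xi=\frac{LU}\theta-\nu V.$$
Here $V$ is the shape of the re-centered embedding, $\nu$ is the current collapse exponent, and $\rho$ acts as a Rayleigh quotient. By (4), $\gamma\le\mathcal E(V)\le\rho$. We measure errors by
$$h=\|\Xi\|,\qquad \epsilon=\theta+\frac1{N\theta^2},\qquad \zeta=h+\sqrt\epsilon .$$
Split $V=\beta u^T+V^\perp$, where $\beta=Vu$.

**Lemma A.3.** *Let $\epsilon$ be below a small constant, and take $W$ from Lemma A.2(iii). Then*

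*(i) $\nu\ge\min(\rho,1)-O(g+\epsilon)$.*

*If also $\rho\le1$, then:*

*(ii) $\nu$ and $\langle V,(I-W)V\rangle$ both equal $\rho+O(g+\epsilon)$, and $g+\epsilon=O(\epsilon(1+h))=O(\min(\zeta,\zeta^2))$;*

*(iii) $\rho'\le-h^2/2+O(\epsilon)$ and $\|V'\|\le h/2$;*

*(iv) $\tilde W\beta=-\beta+O(\theta)$ for all $\tilde W\in\mathcal W$, and $\rho\ge\gamma_{d-1}-O(\theta)$;*

*(v) $\|(I-W)V-\rho V\|=O(\zeta)$.*

*Proof.* We have $U_i^TU_j=r_ir_j+O(\theta)$. Together with $q=\alpha+O(1)$, this gives $\delta=O(\theta+1/N)$. It also gives $\Delta_{ij}\ge c$, and hence $M_{ij}=O(1/N)$, on non-tight edges. So (3) yields
$$-r^TLr=e^\delta-1+O(1/N)=\delta+O(\theta\delta+1/N).$$
The matrix $W$ is supported on edges with $\Delta_{ij}=O(\delta)$. Comparing it with $M$ gives $\sum_{i,j} W_{ij}\Delta_{ij}=O(1/N+(g+\theta)\delta)$. By (4), both $\langle T,(I-W)T\rangle$ and $\langle T,LT\rangle$ therefore equal
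$$\delta+O\big((g+\theta)(\delta+\theta^2)+1/N\big).$$
Expanding $\langle U-T,L(U-T)\rangle$ and using $\langle U,LU\rangle=0$ gives the identity
$$2\nu\theta^2=\langle T,LT\rangle-(1-\theta^2)\,r^TLr.\tag{10}$$
Consequently $\nu$, $\langle V,LV\rangle$ and $\langle V,(I-W)V\rangle$ all equal
$$\rho+O\big((g+\theta)(1+\rho)+\epsilon\big).\tag{11}$$

(i) If $g+\theta$ is below a small constant, this follows from (11). Otherwise it suffices that $\nu\ge-O(1)$. That follows from (10), because $L$ is bounded and $-r^TLr\ge-O(1/N)$.

(ii) The first claim is (11), and it shows $\nu=O(1)$. Since $\Xi\perp V$, we have $g^2=\theta^2(\nu^2+h^2)$, which gives the second.

(iii) By Lemma A.1, $\rho'\le-g^2/\theta^2+\rho\nu=-h^2+\nu(\rho-\nu)$. Now apply (ii). Differentiation also gives $V'=-\frac12(I-rr^T)\Xi$.

(iv) On usable edges, $U_i^TU_j=1/\kappa+O(\delta)=r_ir_j+O(\theta^2)$. Expanding $U$ gives $r_i\beta_j+r_j\beta_i=O(\theta)$. Multiplying by $\tilde W_{ij}/r_i$ and summing over $j$ proves the first claim. Hence
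$$\mathcal E(V)=\mathcal E(V^\perp)+2\|\beta\|^2+O(\theta).$$
The rows of $V^\perp$ lie in $u^\perp$, so $\mathcal E(V^\perp)\ge\gamma_{d-1}\|V^\perp\|^2$. Since $\gamma_{d-1}\le2$, the second claim follows.

(v) With $y=\sqrt{1-\theta^2}\,Lr/\theta$, we have $\Xi=yu^T+(L-\nu I)V$. Projecting the rows onto $u^\perp$ gives $\|(L-\nu I)V^\perp\|\le h$. From $\Xi\perp V$ and (11), $\beta^Ty=\nu-\langle V,LV\rangle=O(g+\epsilon)$. Using (ii) and (iv),
$$h\|\beta\|\ge\beta^T\Xi u=(2-\rho)\|\beta\|^2+O(g+\epsilon).$$
Thus $\|\beta\|=O(\zeta)$. Replacing $L$ by $I-W$ and $\nu$ by $\rho$ costs a further $O(\zeta)$. ∎

**Lemma A.4.** *For each $\mu$, there are $\vartheta\in[\frac12,1)$, $\eta>0$ and $C$ with the following property. Under the hypotheses of Lemma A.3(ii), $|\rho-\mu|\le\eta$ implies $|\rho-\mu|^\vartheta\le C\zeta$.*

*Proof.* We use [13, Theorem 3.1]. Let $f$ be subanalytic and continuous on its closed domain, and let $x_0$ be a critical point. Then, for some $\vartheta<1$, we have $|f-f(x_0)|^\vartheta\le C\operatorname{dist}(0,\partial f)$ near $x_0$, where $\partial$ is the limiting subdifferential.

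Let $f$ equal $\mathcal E$ on the sphere $\Sigma=\{Y\in\mathbb R^{n\times d}:Y^Tr=0,\|Y\|=1\}$ and $+\infty$ elsewhere. It is semialgebraic. Near a noncritical point, $\operatorname{dist}(0,\partial f)$ is bounded away from zero. By compactness, there are $\vartheta\in[\frac12,1)$ and $\eta>0$ such that $|f-\mu|^\vartheta\le C\operatorname{dist}(0,\partial f)$ wherever $|f-\mu|\le2\eta$.

We may assume that $\zeta$ is small. Put $\lambda=\langle V,(I-W)V\rangle=\rho+O(\zeta^2)$ and $Q=I-W-\lambda I$. Then $Q\succeq-2I$, $\langle V,QV\rangle=0$ and $\|QV\|=O(\zeta)$. So every $Y\in\Sigma$ satisfies
$$\mathcal E(Y)\ge\lambda+\langle Y,QY\rangle\ge\rho-O(\zeta^2)-3\|Y-V\|^2.$$
Let $Y$ minimize $\mathcal E(Y)+4\|Y-V\|^2$ on $\Sigma$. The minimum is at most $\rho$, so $\|Y-V\|=O(\zeta)$ and $\mathcal E(Y)=\rho+O(\zeta^2)$. Moreover, $8(V-Y)\in\partial f(Y)$. Apply the inequality at $Y$ and use $2\vartheta\ge1$. ∎

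**Lemma A.5.** *For each $a<1$, there are $\epsilon_a,C_a>0$ with the following property. Suppose that $\rho\le a$ and $\epsilon=\epsilon_0\le\epsilon_a$ at time $\tau_0$. Then $\epsilon\to0$, $\int^\infty\zeta<\infty$, and $\rho$ has a limit $\mu$ with*
$$\gamma_{d-1}\le\mu\le\rho(\tau_0)+C_a\epsilon_0<1.$$
*Furthermore, $V$ converges and $e^{\mu\tau}\theta^2$ has a finite positive limit.*

*Proof.* Let $b=\min(\gamma,(1-a)/2)$. Consider the maximal interval on which $\rho<1-b$ and $\epsilon<3\epsilon_0$. There, Lemma A.3(ii) gives $|\nu-\rho|\le b/2+C_ag^2$. The functions $\log\theta^2$ and $-\log(N\theta^2)$ have derivatives $-\nu$ and $\nu-1$. Both are at most $-b/2+C_ag^2$. Since $\int g^2\le\delta(\tau_0)\le\epsilon_0^2$, we get
$$\epsilon\le\bar\epsilon:=2\epsilon_0e^{-b(\tau-\tau_0)/4}.$$
Lemma A.3(iii) then gives $\rho\le\rho(\tau_0)+C_a\epsilon_0$. For small $\epsilon_a$, the interval is therefore infinite.

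Put $\bar\zeta=h+\sqrt{\bar\epsilon}\ge\zeta$. For a large constant $C$, we have $(\rho+C\bar\epsilon)'\le-\bar\zeta^2/4$. So $\rho$ has a limit $\mu$, and $\mu\ge\gamma_{d-1}$ by Lemma A.3(iv).

By Lemma A.4, the positive function $\Psi=\rho+C\bar\epsilon-\mu$ eventually satisfies $\Psi^\vartheta=O(\bar\zeta)$. Hence $-(\Psi^{1-\vartheta})'\ge c\bar\zeta$, and $\bar\zeta$ is integrable. By Lemmas A.3 and A.4, both $\|V'\|$ and $|\nu-\mu|$ are eventually $O(\zeta)$. Integrating them proves the last two claims. ∎

### A.5 Proof for Propositions 4.1 and 3.3(a)

*Suppose Lemma A.5 applies for some $a$ at some time.* Since $Z=\sqrt N\theta V$ and $N\sim\kappa\log t$, the limit $Z_\infty$ exists and is a positive multiple of $V_\infty=\lim V$. Choose times along which $\zeta\to0$ and the matrix $W$ of Lemma A.3 converges. Parts (ii) and (v) of that lemma give $\mathcal E(V_\infty)=\mu$ and $WV_\infty=(1-\mu)V_\infty$ for the limiting $W$.

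For this $W$, we have $W\beta=(1-\mu)\beta+o(1)$ along the whole trajectory. Comparing with part (iv) gives $\beta\to0$. The direction of $U_i$ is $u+\theta V_i^\perp/r_i+O(\theta^2)$. Therefore
$$D/\theta^2\to\tfrac12\max_{i,j}\|V_{\infty,i}/r_i-V_{\infty,j}/r_j\|^2,$$
which is positive by (2). This is alternative (ii).

*Suppose Lemma A.5 never applies.* Fix $a<1$ and $K\ge2/\epsilon_a$. At every late time with $N\theta^2\ge K$, we have $\epsilon\le\epsilon_a$, and hence $\rho>a$. At those times, Lemma A.3(i) gives
$$(\log N\theta^2)'\le1-a+O(g+\theta+1/K).$$
Since $\int^\infty g^2<\infty$ and $\theta\to0$, the integral of $g+\theta$ up to time $\tau$ is $o(\tau)$. Letting $K\to\infty$ and then $a\to1$ gives $\|Z\|^2=N\theta^2\le e^{o(\tau)}$. With $D=O(\theta^2)$, this is alternative (i).

*Openness.* Let $\gamma_{d-1}<1$. Take $\eta$ from Lemma A.4 at level $\gamma_{d-1}$, small enough that $a=\gamma_{d-1}+\eta/2<1$. Suppose that at some time
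$$\alpha>1,\qquad\rho<a,\qquad\epsilon<\min\big(\epsilon_a,\eta/(2C_a)\big).\tag{12}$$
Lemma A.5 gives $\gamma_{d-1}\le\mu<\gamma_{d-1}+\eta$. Applying Lemma A.4 along times with $\zeta\to0$ forces $\mu=\gamma_{d-1}$. Conversely, every trajectory with $\mu=\gamma_{d-1}$ eventually satisfies (12). These inequalities are strict, so the set of such initializations is open.

*Nonemptiness.* Let $Y\in\mathbb R^{n\times(d-1)}$ attain $\gamma_{d-1}$, and put $f_i=Y_i/r_i$. Take $p$ from (5) with $c_{ij}=\frac12\|f_i-f_j\|^2$. By (2), $2\sum_i\pi_ip_i=\gamma_{d-1}$. Set
$$X_i=\Lambda r_ie^{s^2p_i}\Big(\sqrt{1-s^2\|f_i\|^2},\ sf_i\Big).$$
Taylor expansion in $s$ gives
$$q\ge\frac{\Lambda^2}\kappa\big(1-O(s^4)\big),\qquad N=\Lambda^2\big(1+\gamma_{d-1}s^2+O(s^4)\big),\qquad\theta^2=s^2+O(s^4).$$
Hence $\rho\le\gamma_{d-1}+O(s^2+(\Lambda s)^{-2})$ and $\epsilon=O(s+(\Lambda s)^{-2})$. For small $s$ and then large $\Lambda$, this embedding satisfies (12) and has positive constriction. This completes the proof of Proposition 4.1, and Proposition 3.3(a) follows. ∎

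### A.6 Proof for Proposition 4.2

The graph is regular and connected, so $\pi$ is uniform and $\gamma>0$. First take $d=n$ and $X(0)=sI$. Translation-invariant matrices form a commutative algebra, which the flow (1) preserves. Hence
$$X(t)=s\exp\Big(\int_0^tB\Big)=se^{xW},$$
where $x=x(t)$ is the common row sum of $\int_0^tB$ and $W=W(t)\in\mathcal W$. Therefore $N\le ns^2e^{2x}$, and
$$\|Z\|^2\ge s^2e^{2x\lambda_2(W)}\ge s^2e^{2x(1-\gamma)}\ge cN^{1-\gamma}.$$
This rules out alternative (i) of Proposition 4.1 and gives $\mu\le\gamma$. So $\mu=\gamma=\gamma_{n-1}$. By openness, the same holds on a neighborhood of $sI$.

For a Gaussian initialization with $d\ge n$, write $X(0)=\Gamma^{1/2}R$, where $\Gamma=X(0)X(0)^T$ and $RR^T=I$. The flow commutes with right multiplication by $R$, which preserves all inner products between rows. Finally, $\Gamma^{1/2}\to sI$ in probability as $d\to\infty$. ∎
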